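# Convex Approximation with Carathéodory's Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a subset of a real normed space. Suppose that any $n+1$ elements of $S$ can be split into two groups whose convex hulls are at distance at most $\epsilon$. We prove that every point of the closed convex hull of $S$ is then within distance $C\epsilon\log(en)$ of the set of convex combinations of $n$ elements of $S$, where $C$ is an absolute constant. The case $\epsilon=0$ is Carathéodory's theorem, and the number of terms cannot be lowered.

If $m\ge n$ terms are allowed, the logarithm becomes $\log(em/(m-n+1))$. In spaces with modulus of smoothness of power type $t$, it is replaced by its $t$-th root, with a constant depending on the space. Whether it can be removed for $m=n$ is left open. Applications include positive quadrature with a prescribed number of nodes and, for non-increasing doubling rates, a description of the Banach spaces that admit a given convex or linear approximation rate.

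The proof combines the Borsuk–Ulam theorem with sampling arguments from learning theory.

*AMS classification:* 41A25, 46B07, 52A35

*Key words and phrases:* convex combination, Carathéodory's theorem, Radon partition, shattering

## 1. Introduction

There are two standard ways to shorten a convex combination. Carathéodory's theorem uses affine dependence: if any $n+1$ of the terms are dependent, then $n$ terms suffice, with no error. Maurey's method uses random sampling: it works in infinite dimensions, but its error depends on the geometry of the whole space.

This paper shows that the first method survives when the dependences are only approximate. The number of terms stays exactly $n$, and the error exceeds that of the dependences by at most a factor of order $\log n$. Nothing is assumed about the norm, the dimension, or the diameter of the set.

### 1.1. Optimal Approximants

We follow the notation of Donahue, Gurvits, Darken and Sontag (1997). Let $S$ be a subset of a real normed space $X$. The sets of convex and of linear combinations of at most $m$ elements of $S$ are $\mathrm{co}_mS$ and $\mathrm{lin}_mS$. Their distances from $f$ are $\|\mathrm{co}_mS-f\|$ and $\|\mathrm{lin}_mS-f\|$. Put

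$$\alpha_m(S):=\sup\{\|\mathrm{co}_mS'-f\| : S'\subseteq S\text{ finite},\ f\in\mathrm{co}\,S'\}.$$

Then $\|\mathrm{co}_mS-f\|\le\alpha_m(S)$ for every $f\in\overline{\mathrm{co}}\,S$. If $S$ is a set of neurons, $\alpha_m(S)$ is the worst-case error of pruning a convex network to $m$ of its own units and reweighting them.

For bounded $S$ in a Hilbert space, $\alpha_m(S)=O(m^{-1/2})$ (Pisier 1981; Jones 1992). Donahue et al. obtained $O(m^{-1+1/t})$ in spaces of type $t$, and showed that no rate is possible in spaces containing $l_1$ or $c_0$. They left linear rates untreated.

### 1.2. Radon Gaps

The *Radon gap* of $g_0,\dots,g_n\in X$ is

$$\min\Big\{\Big\|\sum a_ig_i\Big\| : \sum a_i=0,\ \sum|a_i|=2\Big\}.$$

Equivalently, it is the least distance between the convex hulls of two complementary nonempty subfamilies. Let $\beta_n(S)$ be the supremum of this gap over all $g_0,\dots,g_n\in S$. We always assume it is finite.

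Thus $\beta_n(S)=0$ exactly when $S$ lies in a flat of dimension $n-1$, and Carathéodory's theorem says that $\alpha_n(S)=0$ in that case. Our main result (Theorem 4.3) is

$$\alpha_m(S)\le C\,\beta_n(S)\,\log\frac{em}{m-n+1}\qquad\text{for all } m\ge n\ge1. \tag{1.1}$$

Here and below, $C,C_1,C_2,\dots$ are absolute constants. Table 1 lists the main cases.

**Table 1.** Order of our upper bound for $\alpha_m(S)/\beta_n(S)$, for $n\ge2$ and $0<\delta\le1/2$. "NO" means that no bound exists. The constants in the second row depend on the space.

| $m$ | $n-1$ | $n$ | $\lceil(1+\delta)n\rceil$ | $2n$ |
|---|---|---|---|---|
| any norm | NO | $\log n$ | $\log(1/\delta)$ | $1$ |
| smoothness of power type $t$ | NO | $(\log n)^{1/t}$ | $(\log(1/\delta))^{1/t}$ | $1$ |We do not know whether the factor $\log n$ is needed. Our examples give only a constant lower bound in that column.

### 1.3. Earlier Work

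Dimension-free versions of Carathéodory's theorem and its relatives were studied by Adiprasito et al. (2020). Artstein and Kadets (2025) showed that one holds in a Banach space exactly when the space has nontrivial type. Ivanov and Kadets (2026) examine the optimality of such bounds, including bounds of Radon type.

Dadush et al. (2018) and Reis and Rothvoss (2022) bound the error of equal-weight averages by vector balancing constants. Siegel and Xu (2022) obtain linear rates in Hilbert space from power decay of the entropy numbers of the convex hull. These results do not provide a stability estimate with Carathéodory's exact number of terms.

### 1.4. Connections to Learning Theory

By duality, a large Radon gap means that affine functionals realize all sign patterns with a large margin. So $\beta_n$ is an inverse of a scale-sensitive dimension in the sense of Alon et al. (1997); see also Ivanov, Jung and Naszódi (2026). Rudelson and Vershynin (2006) relate such dimensions to entropy and to coordinate sections of convex bodies.

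We use shattering in this familiar way in Lemma 4.2. The main step applies it to a different class of functions, namely the approximate dependences themselves.

### 1.5. Contents of the Paper

Section 2 gives a lower bound and examples. Section 3 shows that, when there are $k$ surplus terms, some can be removed at a cost of order $\beta_n(S)/k$ each. Section 4 sums these costs and removes the dependence on the initial number of terms. Section 5 contains applications, and Appendix A proves a counting lemma.

## 2. A Lower Bound and Some Examples

**Proposition 2.1.** *For $1\le m\le n$,*

$$\alpha_m(S)\ge\Big(1-\frac m{n+1}\Big)\beta_n(S).$$

*Proof.* Let $g_0,\dots,g_n\in S$ have Radon gap $b>0$, and let $f$ be their mean. A probability vector with at most $m$ nonzero entries is at $l_1$ distance at least $2(n+1-m)/(n+1)$ from the uniform one. The difference has sum zero, so the corresponding combination is at distance at least $b(n+1-m)/(n+1)$ from $f$. □

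Three examples show what can be expected of an upper bound.

1. If $S$ consists of $n\ge2$ affinely independent points, then $\beta_n(S)=0<\alpha_{n-1}(S)$. So the restriction $m\ge n$ in (1.1) is necessary.
2. For the canonical basis of $l_1$, we have $\beta_n(S)=\alpha_m(S)=2$ for all $m$ and $n$. So the factor multiplying $\beta_n(S)$ can never be less than $1$.
3. For the canonical basis of $c_0$, we have $\beta_n(S)\le2/n$. Yet the supremum of the distances from these vectors to any finite-dimensional flat is at least $1/2$, because bounded subsets of the flat are precompact. So moving $S$ into a flat and applying the classical theorem can lose a factor of order $n$.

## 3. Removing Terms

Throughout this section, elements of $\mathbb R^M$ are viewed as functions on $[M]=\{1,\dots,M\}$. The letter $K$ denotes a nonempty compact convex subset of $\mathbb R^M$ with $K=-K$. We say that $K$ *shatters* $J\subseteq[M]$ if its coordinate projection onto $\mathbb R^J$ contains $[-1,1]^J$.

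Weights $w_i$ will be replaced by $w_i(1\pm\varphi(i))$, where $\|\varphi\|_\infty\le1$ and many values of $\varphi$ are $\pm1$. This is the partial coloring method of Beck (1981), in the multiplicative form used by Reis and Rothvoss (2020). Here the number of terms to be removed may be far smaller than $M$, so the estimates must be independent of $M$.

### 3.1. From Shattered Sets to Partial Colorings

As in Eldan and Singh (2018), we find a partial coloring by maximizing a linear functional. We choose the functional by a topological argument instead of at random.

**Lemma 3.1.** *If $K$ shatters a set of size $j\ge1$, then there is a $\varphi\in2K$ with $\|\varphi\|_\infty\le1$ and $|\varphi(i)|=1$ for at least $j$ indices $i$.*

*Proof.* Let $J$ be the shattered set. Let $\Sigma$ be the set of $u\in\mathbb R^M$ supported on $J$ with $\|u\|_1=1$. Put $B=\max_{\varphi\in2K}\|\varphi\|_\infty$, fix $\Lambda>2B$, and define

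$$p(\varphi)=\frac\Lambda2\sum_i(|\varphi(i)|-1)_+^2 .$$

This function is even, convex and differentiable. The $i$-th entry of its gradient is a nondecreasing $\Lambda$-Lipschitz function of $\varphi(i)$, and it is nonzero exactly when $|\varphi(i)|>1$.

For $u\in\Sigma$, let $\varphi_u$ maximize $\langle u,\varphi\rangle-p(\varphi)$ over $2K$, and set $v(u)=\nabla p(\varphi_u)$. Optimality gives

$$\langle u-v(u),\varphi-\varphi_u\rangle\le0\qquad\text{for all }\varphi\in2K. \tag{3.2}$$

Adding these inequalities for $u$ and $u'$, we obtain

$$\Lambda^{-1}\|v(u)-v(u')\|_2^2\le\langle v(u)-v(u'),\varphi_u-\varphi_{u'}\rangle\le\langle u-u',\varphi_u-\varphi_{u'}\rangle\le2B\|u-u'\|_1 .$$

Hence $v(u)$ does not depend on the choice of maximizer, and $v$ is continuous. By symmetry, $v$ is odd.

Comparison with $\varphi=0$ gives $p(\varphi_u)\le B$, so

$$\|\varphi_u\|_\infty\le1+\sqrt{2B/\Lambda}<2. \tag{3.3}$$

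If $v(u)=0$, then by (3.2) the point $\varphi_u$ maximizes $\langle u,\cdot\rangle$ over $2K$. That maximum is at least $2$, since $K$ shatters $J$. This contradicts (3.3), so $v$ never vanishes.

Let $V$ be a $(j-1)\times M$ matrix in which any $j-1$ columns are independent, for instance a Vandermonde matrix. The Borsuk–Ulam theorem, applied to the odd map $Vv:\Sigma\to\mathbb R^{j-1}$, gives a $u$ with $Vv(u)=0$. Then $v(u)$ has at least $j$ nonzero entries. (For $j=1$, any $u$ will do.) Thus $|\varphi_u(i)|>1$ for at least $j$ indices.

Now let $\Lambda\to\infty$, pass to a convergent subsequence, and use (3.3). □

### 3.2. Classes That Shatter No Large Set

We need the following result.

**Theorem 3.2.** [(Elton 1983)] *For each $\delta>0$ there is a $\gamma\in(0,1]$ with the following property. Suppose $x_1,\dots,x_N$ lie in the unit ball of a real normed space and $E\|\sum\sigma_ix_i\|\ge\delta N$, where the $\sigma_i$ are independent uniform signs. Then there is an $I\subseteq[N]$ with $|I|\ge\gamma N$ such that $\|\sum_{i\in I}b_ix_i\|\ge\gamma\sum_{i\in I}|b_i|$ for all real $b_i$.*

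The next lemma says that a few zeros force the functions of $K$ to be small on a fixed fraction of the mass. Its second step is the sample compression argument of Littlestone and Warmuth (1986). Its third step is a change of density in the manner of Maurey (1974).

**Lemma 3.3.** *There are absolute constants $\theta\in(0,1)$ and $D$ such that the following holds. Suppose $K$ shatters no set of size $j\ge1$, and let $\mu$ be a probability measure on $[M]$. Then there are $Z\subseteq[M]$ with $|Z|\le100j$ and $\chi:[M]\to[0,1]$ with $\int\chi\,d\mu=\theta$ such that*

$$\int\chi|\varphi|\,d\mu\le D\qquad\text{for all }\varphi\in K\text{ vanishing on }Z.$$

*Proof.* Let $\gamma$ be given by Theorem 3.2 for $\delta=1/40$. Put $N=100j$, $D=4/\gamma^2$ and $\theta=5^{-2/\gamma}$. For $Z\subseteq[M]$, define the compact convex set

$$\Psi_Z=\mathrm{co}\,\{|\varphi| : \varphi\in K,\ \varphi|_Z=0\}.$$

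*Step 1.* We show that for any $z_1,\dots,z_N\in[M]$ there is an $I\subseteq[N]$ with $|I|\ge\gamma N$ such that

$$\sum_{i\in I}\psi(z_i)\le\frac{D|I|}2\qquad\text{for all }\psi\in\Psi_{\{z_i\,:\,i\notin I\}}. \tag{3.4}$$

Assign to each $\varphi\in K$ the vector whose $i$-th entry is $\operatorname{sign}\varphi(z_i)$ if $|\varphi(z_i)|\ge1$, and $0$ otherwise. Suppose these vectors realized all sign patterns on some $j$ indices. The corresponding $z_i$ would be distinct, and the projection of $K$ onto them would have support function at least $\|\cdot\|_1$. It would therefore contain the cube, contrary to the hypothesis.

So Lemma A.1 applies. For at least half of all $\sigma\in\{-1,1\}^N$, every $\varphi\in K$ satisfies $\sigma_i\varphi(z_i)<1$ for more than $N/10$ indices. Write $h(c)=\max_{\varphi\in K}\sum c_i\varphi(z_i)$, a seminorm on $\mathbb R^N$. For such $\sigma$, the minimax theorem gives

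$$\max_{0\le\sigma_ic_i\le1}\big(2\langle\sigma,c\rangle-h(c)\big)=\min_{\varphi\in K}\sum_i\big(2-\sigma_i\varphi(z_i)\big)_+\ge\frac N{10}.$$

A maximizer satisfies $\langle\sigma,c\rangle\ge N/20$ and $h(c)\le2N$. Consider the norm

$$\|b\|_*=\max\{\langle b,c\rangle : \|c\|_\infty\le1,\ h(c)\le2N\}.$$

The coordinate vectors have norm at most $1$, and $E\|\sigma\|_*\ge N/40$. Let $I$ be given by Theorem 3.2.

If $\varphi\in K$ vanishes at $z_i$ for all $i\notin I$, then $b=(\varphi(z_i))_i$ is supported on $I$. Hence

$$\gamma\sum_{i\in I}|\varphi(z_i)|\le\|b\|_*\le2N\le\frac{2|I|}\gamma .$$

Taking convex combinations proves (3.4).

*Step 2.* We show that some $Z$ with $|Z|\le N$ satisfies

$$\mu\{\psi\le D\}\ge\theta\qquad\text{for all }\psi\in\Psi_Z. \tag{3.5}$$

Suppose not, and for each such $Z$ fix $\psi_Z\in\Psi_Z$ with $\mu\{\psi_Z\le D\}<\theta$. Draw $z_1,\dots,z_N$ independently from $\mu$.

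Fix $I$ with $|I|\ge\gamma N$, and condition on the points $z_i$ with $i\notin I$. They form a set $Z$. If (3.4) holds for $I$, then $\psi_Z(z_i)\le D$ for at least half of the $i\in I$. This has probability at most $2^N\theta^{\gamma N/2}$.

Summing over $I$, the conclusion of Step 1 has probability at most $(4/5)^N$. But it always holds, a contradiction.

*Step 3.* Let $Z$ satisfy (3.5), and let $\chi$ range over the functions with values in $[0,1]$ and integral $\theta$. For each $\psi\in\Psi_Z$, some such $\chi$ is supported on $\{\psi\le D\}$. Therefore

$$\min_\chi\max_{\psi\in\Psi_Z}\int\chi\psi\,d\mu=\max_{\psi\in\Psi_Z}\min_\chi\int\chi\psi\,d\mu\le D.\qquad\square$$

### 3.3. The Cost of a Removal

**Proposition 3.4.** *Let $g_1,\dots,g_M\in S$, where $M=n+k$ and $k\ge1$. Let $w_1,\dots,w_M$ be positive weights with sum $1$. Then there are $j\in\{1,\dots,k\}$ and $\varphi\in[-1,1]^M$ such that $|\varphi(i)|=1$ for at least $j$ indices, and*

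$$\sum w_i\varphi(i)=0,\qquad\Big\|\sum w_i\varphi(i)g_i\Big\|\le2C_1\frac jk\,\beta_n(S). \tag{3.6}$$

*Proof.* Regard $w$ as a measure on $[M]$, and let

$$K=\Big\{\varphi : \int\varphi\,dw=0,\ \int|\varphi|\,dw\le2,\ \Big\|\sum w_i\varphi(i)g_i\Big\|\le\beta_n(S)\Big\}.$$

If $|Z|<k$, at least $n+1$ indices lie outside $Z$. Take coefficients $a_i$ attaining the Radon gap on $n+1$ of them, extend them by zero, and put $\varphi(i)=a_i/w_i$. This shows that

$$\text{if }|Z|<k,\text{ then some }\varphi\in K\text{ vanishes on }Z\text{ and has }\int|\varphi|\,dw=2. \tag{3.7}$$

By Lemma 3.1, it suffices to find $j\in\{1,\dots,k\}$ such that $(C_1j/k)K$ shatters a set of size $j$. Suppose there is none. The case $j=1$ gives

$$\|\varphi\|_\infty<k/C_1\qquad\text{for all }\varphi\in K. \tag{3.8}$$

Put $q=\sqrt{1-\theta}$, $c_0=(1-q)/200$ and $j_l=\lfloor c_0q^lk\rfloor$. Let $L\ge0$ be the first index with $j_L=0$. Starting from $\mu_0=w$, we define measures $\mu_l$ of mass $q^{2l}$ as follows.

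For $l<L$, apply Lemma 3.3 to the set $(C_1j_l/k)K$, the integer $j_l$, and the probability measure $q^{-2l}\mu_l$. This gives $Z_l$ and $\chi_l$. Set $\mu_{l+1}=(1-\chi_l)\mu_l$. Since $j_l\ge c_0q^lk/2$, every $\varphi\in K$ vanishing on $Z_l$ satisfies

$$\int\chi_l|\varphi|\,d\mu_l\le\frac{Dq^{2l}k}{C_1j_l}\le\frac{2Dq^l}{C_1c_0}.$$

The union $Z$ of the sets $Z_l$ has at most $100c_0k/(1-q)=k/2$ elements. The final measure $\mu_L$ has mass $q^{2L}\le q^L<1/(c_0k)$. Now $w=\sum_{l<L}\chi_l\mu_l+\mu_L$. Using (3.8) for the last term, we find that every $\varphi\in K$ vanishing on $Z$ satisfies

$$\int|\varphi|\,dw\le\frac1{C_1c_0}\Big(\frac{2D}{1-q}+1\Big).$$

Choose $C_1$ so that the right side equals $1$. This contradicts (3.7). □

## 4. Error Bounds

### 4.1. Arbitrary Norms

We first obtain a bound that depends on the initial number of terms.

**Lemma 4.1.** *If $n\le m<M$ and $f\in\mathrm{co}_MS$, then*

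$$\|\mathrm{co}_mS-f\|\le4C_1\,\beta_n(S)\log\frac{e(M-n)}{m-n+1}.$$

*Proof.* Suppose the current combination has exactly $n+k$ positive weights, with $k>m-n$. Take $j$ and $\varphi$ from Proposition 3.4. Both $(w_i(1+\varphi(i)))_i$ and $(w_i(1-\varphi(i)))_i$ are probability vectors, and one of them has $r\ge j/2$ zero entries. Pass to that one, and repeat until at most $m$ terms remain.

At each step but the last, $k-r\ge m-n+1$ and

$$\frac jk\le\frac{2r}k\le2\log\frac k{k-r}.$$

At the last step, $j/k\le1$. Hence

$$\sum_{\text{steps}}\frac jk\le1+2\log\frac{M-n}{m-n+1}. \tag{4.9}$$

The lemma follows from (3.6) and the triangle inequality. □

To remove the dependence on $M$, we transfer a fixed fraction of the mass directly to $O(n)$ points. They are found by a variant of the double sampling argument for $\epsilon$-nets (Vapnik and Chervonenkis 1971; Haussler and Welzl 1987).

**Lemma 4.2.** *Let $S$ be finite, let $b>\beta_n(S)$, and put $N=100(n+1)$. For each $f\in\mathrm{co}\,S$ there are $s\in[1/200,1]$, $f_1\in\mathrm{co}_NS$ and $f_2\in\mathrm{co}\,S$ such that*

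$$\|f-sf_1-(1-s)f_2\|\le2b.$$

*Proof.* We may assume that $S$ spans $X$. Write $f=\sum\mu(g)g$ with $\mu$ a probability measure on $S$. Throughout, $F$ ranges over the unit ball of $X^*$. We claim that some nonempty $Y\subseteq S$ with $|Y|\le N$ satisfies

$$\mu\{g : F(g)\le\max\nolimits_YF+b\}\ge1/100\qquad\text{for all }F. \tag{4.10}$$

Suppose not, and fix a violating $F_Y$ for each such $Y$. Draw $z_1,\dots,z_N$ from $\mu$ and uniform signs $\sigma_1,\dots,\sigma_N$, all independently. Assign to each $F$ and each $\tau\in\mathbb R$ the vector whose $i$-th entry is $-1$ if $F(z_i)\le\tau$, is $1$ if $F(z_i)>\tau+b$, and is $0$ otherwise.

These vectors do not realize all sign patterns on any $n+1$ indices. Indeed, realizing the pattern of a partition forces the two convex hulls to be more than $b$ apart. By Lemma A.1, the probability that one of the vectors agrees with $\sigma$ in at least $9N/10$ places is less than $1/2$.

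On the other hand, condition on $\sigma$ and on the points $z_i$ with $\sigma_i=-1$, and let $Y$ be the set of these points. If $Y$ is empty, a sufficiently negative $\tau$ gives agreement everywhere. Otherwise take $F_Y$ and $\tau=\max_YF_Y$. This vector agrees with $\sigma$ wherever $\sigma_i=-1$, and at each other place with probability greater than $99/100$. By Markov's inequality, it agrees in at least $9N/10$ places with probability at least $9/10$. This contradiction proves (4.10).

Now consider pairs $(\nu,\eta)$ of nonnegative measures of equal mass $s$, with $\nu\le\mu$ and $\eta$ supported on $Y$. The mass $s$ is allowed to vary, and the pairs form a compact convex set. By the minimax theorem and (4.10),

$$\max_{\nu,\eta}\Big(2bs-\Big\|\sum(\nu(g)-\eta(g))g\Big\|\Big)=\min_F\sum\mu(g)\big(2b-F(g)+\max\nolimits_YF\big)_+\ge\frac b{100}.$$

A maximizing pair has $s\ge1/200$ and $\|\sum(\nu(g)-\eta(g))g\|\le2b$. Let $f_1$ and $f_2$ be the barycenters of $\eta/s$ and $(\mu-\nu)/(1-s)$, with $f_2$ arbitrary if $s=1$. □

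**Theorem 4.3.** *There is an absolute constant $C$ such that, for every subset $S$ of a real normed space and all integers $m\ge n\ge1$,*

$$\alpha_m(S)\le C\,\beta_n(S)\log\frac{em}{m-n+1}.$$

*In particular, $\|\mathrm{co}_nS-f\|\le C\beta_n(S)\log(en)$ for all $f\in\overline{\mathrm{co}}\,S$.*

*Proof.* Passing to a subset does not increase $\beta_n$. So it suffices to bound $\|\mathrm{co}_mS-f\|$ for finite $S$ and $f\in\mathrm{co}\,S$. Let $N=100(n+1)$ and

$$A=\sup_{f\in\mathrm{co}\,S}\|\mathrm{co}_NS-f\|<\infty .$$

Apply Lemma 4.2, and approximate $f_2$ from $\mathrm{co}_NS$. This places $f$ within $2b+(199/200)A$ of an element of $\mathrm{co}_{2N}S$. By Lemma 4.1, that element is within $4C_1\beta_n(S)\log(3e)$ of $\mathrm{co}_NS$. Taking the supremum over $f$ and letting $b\downarrow\beta_n(S)$ gives

$$A\le200\big(2+4C_1\log(3e)\big)\beta_n(S)=:C_2\beta_n(S). \tag{4.11}$$

The logarithm in the theorem is at least $1$, so this settles the case $m\ge N$. If $m<N$, combine (4.11) with Lemma 4.1 for $M=N$, noting that $N\le200m$. □

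Together with Proposition 2.1, the theorem gives

$$\tfrac12\beta_{2m}(S)\le\alpha_m(S)\le C_3\,\beta_{\lfloor m/2\rfloor}(S)\qquad(m\ge2).$$

### 4.2. Spaces with Modulus of Smoothness of Power Type

Suppose the modulus of smoothness of $X$ is of power type $t\in(1,2]$. Then there is a $\kappa\ge1$ such that

$$\tfrac12\big(\|x+y\|^t+\|x-y\|^t\big)\le\|x\|^t+\kappa^t\|y\|^t\qquad\text{for all }x,y\in X \tag{4.12}$$

(Pisier 1975). For $L_p$ with $1<p<\infty$ one has $t=\min(p,2)$, and for Hilbert spaces $t=2$ and $\kappa=1$. In such spaces the errors of successive removals can be made to cancel.

**Theorem 4.4.** *If $X$ satisfies (4.12), $S\subseteq X$ and $m\ge n\ge1$, then*

$$\alpha_m(S)\le C_4\,\kappa\,\beta_n(S)\Big(\log\frac{em}{m-n+1}\Big)^{1/t}.$$

*Proof.* By (4.11), we may assume that $S$ is finite, $m<N$ and $f\in\mathrm{co}_NS$. Run the procedure of Lemma 4.1, but choose each sign by a fair coin.

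Call a step *successful* if it removes at least $j/2$ terms. Given the past, this has probability at least $1/2$. So the procedure stops almost surely, at some $f^*\in\mathrm{co}_mS$. Since $k$ never increases, (4.9) still holds for the sum over successful steps. Therefore

$$E\sum_{\text{all steps}}\frac jk\le2+4\log\frac{N-n}{m-n+1}.$$

Apply (4.12) conditionally at each step, and use $(j/k)^t\le j/k$. Fatou's lemma gives

$$E\|f^*-f\|^t\le\big(2C_1\kappa\beta_n(S)\big)^t\,E\sum_{\text{all steps}}\frac jk .$$

Some outcome is no worse than the mean, and $N\le200m$. □

## 5. Applications

### 5.1. Widths and Quadrature

Let $b_n(S)$ be the supremum of the radii of the $n$-dimensional balls centered at $0$ and contained in $\mathrm{co}\,S-\mathrm{co}\,S$, or $0$ if there are none. This is a Bernstein width. Such widths normally serve as lower bounds, but here they give an upper bound.

**Corollary 5.1.** *For every subset $S$ of a real normed space, $\alpha_n(S)\le C\,b_n(S)\log(en)$.*

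*Proof.* Suppose $g_0,\dots,g_n\in S$ have Radon gap $b>0$. Their differences span an $n$-dimensional space. A vector of norm at most $b$ in that space equals $\sum a_ig_i$ with $\sum a_i=0$ and $\sum|a_i|\le2$, so it lies in $\mathrm{co}\,S-\mathrm{co}\,S$. Thus $\beta_n(S)\le b_n(S)$. □

The dual form of Theorem 4.3 is a stable version of Tchakaloff's theorem for finitely supported measures. The function class need not be bounded, so the resulting rule is exact on every linear subspace of the class.

**Corollary 5.2.** *Let $\mu$ be a probability measure on a finite set $\Omega$, and let $\mathcal F$ be a nonempty convex symmetric class of real functions on $\Omega$. Let $\epsilon\ge0$. Suppose any $n+1$ points can be split into nonempty sets $A$ and $B$ such that*

$$\min\nolimits_AF-\max\nolimits_BF\le\epsilon\qquad\text{for all }F\in\mathcal F.$$

*Then some probability measure $\nu$ with at most $n$ atoms satisfies*

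$$\Big|\int F\,d\mu-\int F\,d\nu\Big|\le C\epsilon\log(en)\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Let $\mathcal F_L=\{F\in\mathcal F:\|F\|_\infty\le L\}$. Map $\omega\in\Omega$ to $(F(\omega))_F\in l_\infty(\mathcal F_L)$. By symmetry and the minimax theorem, the convex hulls of the images of $A$ and $B$ are at distance $\sup_{F\in\mathcal F_L}(\min_AF-\max_BF)$. So the image of $\Omega$ has $\beta_n\le\epsilon$.

Theorem 4.3 gives a measure that works for $\mathcal F_L$. The probability measures with at most $n$ atoms form a compact set, so we may let $L\to\infty$. □

### 5.2. Approximation with Exact Constraints

Because the number of terms is preserved, $d$ exact constraints can be imposed at the price of $d$ extra terms rather than a multiple of $d$. For example, a pruned network can be required to reproduce the original outputs at $d$ given inputs.

**Corollary 5.3.** *Let $S$ be a finite subset of the unit ball of a Hilbert space, $\mu$ a probability measure on $S$, and $T:S\to\mathbb R^d$ any map. For each $k\ge1$ there is a probability measure $\nu$ on $S$, with at most $d+k+1$ atoms, such that $\int T\,d\nu=\int T\,d\mu$ and*

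$$\Big\|\sum(\nu(g)-\mu(g))g\Big\|\le C_5\Big(\frac1k\log\frac{e(d+k)}k\Big)^{1/2}.$$

*Proof.* Put $p=\lceil k/2\rceil$ and $n=d+p$. Given $g_0,\dots,g_n\in S$, let $W\subseteq l_1^{n+1}$ be the subspace defined by $\sum a_i=0$ and $\sum a_iT(g_i)=0$. Its dimension is at least $p$.

We use two standard facts about $2$-summing norms (Diestel, Jarchow and Tonge 1995). By Grothendieck's theorem, the operator $a\mapsto\sum a_ig_i$ on $l_1^{n+1}$ has $2$-summing norm at most $2$. The identity of $W$ has $2$-summing norm $\sqrt{\dim W}$. Hence some nonzero $a\in W$ satisfies $\|\sum a_ig_i\|\le2\|a\|_1/\sqrt p$.

It follows that the set $\{(g,LT(g)):g\in S\}$, in the Hilbert sum with $\mathbb R^d$, has $\beta_n\le4/\sqrt p$ for every $L>0$. Apply Theorem 4.4 with $m=d+k+1$, so that $m-n+1\ge k/2$. Then let $L\to\infty$ and use compactness. □

### 5.3. Spaces Admitting a Given Rate

Following Donahue et al., a Banach space $X$ *admits the convex rate* $\phi$ if $\|\mathrm{co}_nS-f\|=O(\phi(n))$ for every bounded $S$ and every $f\in\overline{\mathrm{co}}\,S$. We define the *linear rate* by replacing $\mathrm{co}_nS$ with $\mathrm{lin}_nS$, for the same targets. Put

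$$r_n(X)=\sup_{\|g_i\|\le1}\ \min_{\|a\|_1=1}\Big\|\sum_{i=1}^na_ig_i\Big\|.$$

This sequence is non-increasing. Its reciprocal is the infimum of the Banach–Mazur distances from $l_1^n$ to the $n$-dimensional subspaces of $X$.

**Theorem 5.4.** *Let $\phi$ be positive and non-increasing, with $\sup_n\phi(n)/\phi(2n)<\infty$. For a real Banach space $X$, the following are equivalent:*

1. *$X$ admits the convex rate $\phi$.*
2. *$X$ admits the linear rate $\phi$.*
3. *$r_n(X)=O(\phi(n))$.*

*Proof.* Clearly 1 implies 2.

Assume 3, and let $S$ lie in the unit ball. Split any $2n$ of its elements into two groups of $n$. Each group has a combination of norm at most $r_n(X)$ whose coefficients have $l_1$ norm $1$. Combine these two with multipliers $s,s'$, where $|s|+|s'|=2$, chosen so that the coefficient sum is zero. This shows that $\beta_{2n-1}(S)\le2r_n(X)$. Theorem 4.3 gives $\alpha_{4n}(S)\le4Cr_n(X)$, and 1 follows from the assumptions on $\phi$.

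Finally, assume that 3 fails. If $Y$ is a closed subspace of finite codimension $c$, then any $c+1$ vectors have a combination in $Y$ whose coefficients have $l_1$ norm $1$. Applying this to disjoint blocks gives $r_n(Y)\ge r_{(c+1)n}(X)$. Consequently $\limsup_n r_{2n}(Y)/\phi(n)=\infty$ for every such $Y$.

We can therefore choose inductively integers $n_1<n_2<\cdots$ and sets $S_i$ of $2n_i$ vectors in the unit ball, with spans $E_i$, such that

$$\Big\|\sum_{g\in S_i}a_gg\Big\|\ge4^i\phi(n_i)\sum_{g\in S_i}|a_g|\qquad\text{for all real }a_g .$$

After choosing $S_i$, fix finitely many norm-one functionals that norm $E_1+\cdots+E_i$ within a factor $2$, and choose all later sets in their common kernel. This is Mazur's construction. It ensures that the coordinate projections $P_i$ onto $E_i$ have norm at most $4$ on the closed span of all the $E_i$.

Let $S=\bigcup S_i$, let $f_i$ be the mean of $S_i$, and put $f=\sum_{i\ge1}2^{-i}f_i\in\overline{\mathrm{co}}\,S$. If $h\in\mathrm{lin}_{n_i}S$, then $P_ih$ omits at least half of $S_i$. Hence

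$$\|f-h\|\ge\tfrac14\|2^{-i}f_i-P_ih\|\ge2^i\phi(n_i)/8 .$$

So 2 fails. □

## A. A Counting Lemma

**Lemma A.1.** *Let $j\ge1$, $N=100j$ and $\mathcal H\subseteq\{-1,0,1\}^N$. Suppose there is no set of $j$ indices on which $\mathcal H$ realizes all $2^j$ patterns of $\pm1$. If $\sigma$ is uniform on $\{-1,1\}^N$, then the probability that some element of $\mathcal H$ agrees with $\sigma$ in at least $9N/10$ places is less than $1/2$.*

*Proof.* Let $H$ be the binary entropy function. Fix a set $T$ of $9N/10$ indices. By the lemma of Sauer (1972) and Shelah (1972), the number of $\pm1$ patterns realized on $T$ is at most

$$\sum_{i<j}\binom Ni\le2^{H(1/100)N}.$$

There are at most $2^{H(1/10)N}$ choices of $T$. Since $H(1/100)+H(1/10)<0.56$, the probability in question is at most $2^{(0.56-0.9)N}<1/2$. □
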